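# Three Operator Splitting with Subgradients under Strong Convexity: Counterexamples and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Yurtsever, Gu and Sra (2021) proved an $\mathcal O(1/\sqrt T)$ rate for Three Operator Splitting (TOS) with subgradients, and conjectured $\mathcal O(1/T)$ under strong convexity. We show that their algorithm has no such worst-case guarantee when the two proximal terms are constraints. For each horizon $T$, we construct a problem over two polytopes in $\mathbb R^4$ on which *every* step-size sequence and *every* average of the iterates leave error $\Omega(1/\sqrt T)$. If the relative interiors of the sets need not meet, one problem in $\mathbb R^5$ forces error $\Omega(1/(\sqrt T\log^2T))$ at all horizons. The conjectured rate does hold when the second proximal term is Lipschitz. With exact subgradients, it also holds asymptotically on each fixed problem that satisfies the relative interior condition. Finally, replacing one constraint by a distance penalty gives objective error $\mathcal O(1/T)$ and infeasibility $\mathcal O(T^{-3/2})$, once $T$ exceeds a threshold set by a Lagrange multiplier. In high dimension, no randomized method with $T$ subgradient and projection calls improves either rate.

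## 1 Introduction

Consider the composite problem

$$\min_{x\in\mathbb R^n}\quad \phi(x):=f(x)+g(x)+h(x),\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex and possibly nonsmooth, and $g,h$ are proper closed convex functions whose domains intersect. A central special case is minimization over two closed convex sets,

$$\min_{x\in\mathbb R^n}\quad f(x)\quad\text{subject to}\quad x\in\mathcal G\cap\mathcal H,\tag{2}$$

when we can project onto each set but not onto their intersection.

Three Operator Splitting (TOS; Davis and Yin, 2017) treats the three terms separately. Yurtsever, Gu and Sra (2021) extended it to subgradients and stochastic gradients of $f$, and proved an $\mathcal O(1/\sqrt T)$ rate for convex $f$. They work under the qualification condition

$$\operatorname{ri}\operatorname{dom}g\ \cap\ \operatorname{ri}\operatorname{dom}h\neq\emptyset.\tag{CQ}$$

For strongly convex $f$ with subgradients bounded by $G_f$, the projected subgradient method has error $\mathcal O(G_f^2/(\mu T))$. The first open question of Yurtsever et al. (2021) is the conjecture that TOS also achieves $\mathcal O(1/T)$ in this setting. They do not specify what the constant may depend on, and the answer turns on this point.

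**Contributions.** We answer the question for their algorithm (Algorithm 1), both in the worst case and asymptotically.

Section 3 shows that strong convexity does not improve the worst-case order for Problem (2). For each $T$, an instance satisfying (CQ) keeps one coordinate of the iterates at the same wrong value for $T$ iterations. The error is $\Omega(G_f^2/(\mu\sqrt T))$, even if the step-sizes are chosen with full knowledge of the instance. A second instance, which violates (CQ), gives the same order up to a factor $\log^2T$ at all horizons.

Section 4 proves the conjectured rate in two cases. It holds with a uniform constant when $h$ is Lipschitz. Under (CQ) and with exact subgradients, it holds for general $g$ and $h$ after an instance-dependent transient. The first case gives a remedy for Problem (2), at the same cost per iteration: a distance penalty yields objective error $\mathcal O(1/T)$ and infeasibility $\mathcal O(T^{-3/2})$, provided that a multiplier of norm at most $G_f\sqrt{T+1}/2$ exists.

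Section 5 shows that these two rates are optimal in high dimension. Any randomized method with $N$ subgradient calls and $K$ projection calls has worst-case infeasibility $\Omega(G_f/(\mu K\sqrt N))$, even when the multiplier is zero.

**Notation.** We write $x_\star$ for the unique solution, $\phi_\star=\phi(x_\star)$ and $f_\star=f(x_\star)$. The class $\mathcal P(\mu,G_f)$ consists of the instances of Problem (2) in which $f$ is $\mu$-strongly convex and all its subgradients on $\mathcal G$ have norm at most $G_f$. These conditions imply $\operatorname{diam}\mathcal G\le 2G_f/\mu$. A *multiplier* is a vector $\nu\in N_{\mathcal H}(x_\star)$ with $-\nu\in\partial f(x_\star)+N_{\mathcal G}(x_\star)$, where $N_{\mathcal G}$ and $N_{\mathcal H}$ are the normal cones. We set $\operatorname{sgn}(0)=1$.

## 2 Background and related work

*Strongly convex setting.* The $\mathcal O(1/T)$ rate of the subgradient method follows from polynomially weighted averaging (Lacoste-Julien et al., 2012), which we also use. Azadi and Sra (2014) obtain this rate for stochastic ADMM. Lan et al. (2020) solve strongly convex consensus problems with $\mathcal O(1/\epsilon)$ subgradients and $\mathcal O(1/\sqrt\epsilon)$ communication rounds. The form of the bound in our Theorem 3 is therefore familiar, and the point is that Algorithm 1 attains it unchanged. Distance penalties for intersections of sets are used by Bertsekas (2011) and Kundu et al. (2018).

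*Other versions of TOS.* Davis and Yin (2017) give a version for smooth strongly convex problems that rescales its dual component whenever the step-size changes. Yurtsever et al. (2016) prove an $\mathcal O(1/T)$ bound in squared distance for its stochastic counterpart. These versions agree with Algorithm 1 for constant step-sizes, and our counterexamples cover them only in that case. Recent work on acceleration (Sadiev et al., 2026) and on stochastic residual bounds (Cortild et al., 2026) assumes a smooth or cocoercive forward term.

*Slow convergence.* Davis (2015) and Davis and Yin (2017) give infinite-dimensional examples of arbitrarily slow convergence in norm, for smooth $f$ and a fixed step-size. Boley (2013) describes transient phases of ADMM in which the iteration advances by a constant vector. Our first example has a similar slow phase, arranged so that no step-size can shorten it. Bojović et al. (2026) show that AdaGrad fails to adapt to smoothness on composite problems. That result concerns one step-size rule, whereas ours cover all rules.

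*Oracle lower bounds.* The $\Omega(1/N)$ bound in objective value is classical (Nemirovski and Yudin, 1983). Ouyang and Xu (2021) give lower bounds of order $1/K^2$ for strongly convex problems with affine constraints. Our construction combines the resisting maximum of Nemirovski and Yudin with the alternating chains of Arjevani and Shamir (2015) and Woodworth and Srebro (2016), and follows the latter in handling randomized methods. We have not found the resulting $1/(K\sqrt N)$ bound on infeasibility in the literature.

## 3 TOS for the Constrained Setting

> **Algorithm 1: Three Operator Splitting**
>
> **Input:** $y_0\in\mathbb R^n$ and step-sizes $\gamma_t>0$.
>
> **For** $t=0,1,\dots,T$:
> 1. $z_t=\operatorname{prox}_{\gamma_tg}(y_t)$.
> 2. Obtain a subgradient or stochastic subgradient $u_t$ of $f$ at $z_t$.
> 3. $x_t=\operatorname{prox}_{\gamma_th}(2z_t-y_t-\gamma_tu_t)$.
> 4. $y_{t+1}=y_t-z_t+x_t$.

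For Problem (2), the proximal steps are the projections onto $\mathcal G$ and $\mathcal H$.

Both of our examples satisfy $0\in\partial f(x_\star)$. Zero is then a multiplier, and $x_\star$ is a fixed point of TOS for every step-size. For such an instance in $\mathcal P(\mu,G_f)$ and $y_0\in\mathcal G$, Theorem 1 of Yurtsever et al. (2021) gives

$$f(\bar z_T)-f_\star\le\frac{2G_f^2}{\mu\sqrt{T+1}}\qquad\text{with}\quad\gamma_t=\frac{2}{\mu\sqrt{T+1}},\tag{3}$$

where $\bar z_T$ is the uniform average of $z_0,\dots,z_T$. Here strong convexity serves only to bound the initial distance. Our first theorem shows that (3) is nevertheless tight up to a constant.

**Theorem 1.** *For all $\mu,G_f>0$ and $T\ge0$, there exist an instance in $\mathcal P(\mu,G_f)$ in $\mathbb R^4$, a point $y_0\in\mathcal G$ and a deterministic subgradient oracle with the following properties. The sets are polytopes satisfying (CQ), and $0\in\partial f(x_\star)$. For every choice of $\gamma_0,\dots,\gamma_T>0$ in Algorithm 1, every affine combination $x$ of $z_0,\dots,z_T,x_0,\dots,x_T$ satisfies*

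$$f(x)-f_\star\ \ge\ \frac\mu2\|x-x_\star\|^2\ \ge\ \frac{G_f^2}{2048\,\mu\sqrt{T+1}}.$$

*The same conclusion holds on every sample path for a quadratic $f$ with condition number $6$ and an unbiased stochastic gradient oracle with $\|u_t\|\le G_f$.*

*Proof sketch.* Strong convexity damps $z_t-x_\star$, but it does not act directly on the normal component $y_t-z_t$. In our instance, the first iteration makes this component of order one. The set $\mathcal H$ is tilted so that the component pushes the first coordinate against a face at height $\rho\asymp T^{-1/4}$. The push has size $\rho^3$, and the component loses only $\mathcal O(\rho^4)$ per iteration.

Small steps cannot overcome this push. Large steps throw the second coordinate out of a thin wedge, and projecting back onto the wedge cancels the progress in the first coordinate. Appendix B.1 gives the full proof. ∎

**Remark 1.** The instance does not depend on the step-sizes. The theorem therefore covers every adaptive rule for Algorithm 1, including the AdapTos rule of Yurtsever et al. (2021). It also covers the last iterate, the best iterate and every weighted average.

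The instance in Theorem 1 depends on $T$. Without (CQ), we can remove this dependence.

**Theorem 2.** *There exist an instance in $\mathcal P(1,6)$ in $\mathbb R^5$, a point $y_0\in\mathcal G$ and a deterministic subgradient oracle with the following properties. The sets are compact and violate (CQ), $0\in\partial f(x_\star)$, and $f(z)-f_\star\ge\|z-x_\star\|$ on $\mathcal G$. For every sequence of positive step-sizes in Algorithm 1 and every $T\ge5$, every convex combination $x$ of $z_0,\dots,z_T$ satisfies*

$$f(x)-f_\star\ \ge\ \frac{1}{32\sqrt T\,(\log_2T)^2}.$$

The proof is in Appendix B.2. This instance has a sharp minimum, so the projected subgradient method with the step-size of Polyak (1969) converges linearly on it. The bound (3) remains valid, because its proof needs (CQ) only to produce a fixed point.

## 4 TOS with Weighted Averaging

Throughout this section we use

$$\gamma_t=\frac{12}{\mu(t+1)},\qquad \alpha_t=(t+2)(t+3),\qquad \hat z_T=\frac{\sum_{t=0}^T\alpha_tz_t}{\sum_{t=0}^T\alpha_t},\qquad \hat x_T=\frac{\sum_{t=0}^T\alpha_tx_t}{\sum_{t=0}^T\alpha_t}.\tag{4}$$

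**Theorem 3.** *Consider Problem (1) with $h$ finite and $G_h$-Lipschitz on $\mathbb R^n$. Suppose that $\mathbb E[u_t\mid u_0,\dots,u_{t-1}]\in\partial f(z_t)$ and $\mathbb E\|u_t\|^2\le G_f^2$. Then Algorithm 1 with (4) satisfies*

$$\mathbb E[\phi(\hat z_T)]-\phi_\star\le C\left(\frac{G_f^2}{\mu(T+1)}+\frac{G_h^2}{\mu(T+1)^2}+\frac{\mu\|y_0-x_\star\|^2}{(T+1)^3}\right)$$

*for an absolute constant $C$.*

**Theorem 4.** *Consider Problem (1) under (CQ). Suppose that $u_t\in\partial f(z_t)$ and $\|u_t\|\le G_f$ for all $t$. Then, for every $y_0$ and every $\lambda\ge0$, Algorithm 1 with (4) satisfies*

$$\limsup_{T\to\infty}\ T\Big(f(\hat z_T)+g(\hat z_T)+h(\hat x_T)-\phi_\star+\lambda\|\hat x_T-\hat z_T\|\Big)\le\frac{18G_f^2}{\mu}.$$

Both proofs, in Appendix C, bound $\|y_{t+1}-z_t\|$ so that the damping of $z_t$ transfers to $y_{t+1}$.

**Remark 2.** Theorem 4 shows that our counterexamples need their respective restrictions. No fixed instance of Problem (2) satisfying (CQ) can behave as in Theorem 2. Conversely, Theorem 1 shows that the transient in Theorem 4 cannot be bounded in terms of $\mu$, $G_f$, the initial distance, the multiplier and the dimension.

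We now apply Theorem 3 to Problem (2), replacing the indicator of $\mathcal H$ by $h=G_h\operatorname{dist}(\cdot,\mathcal H)$. The map $\operatorname{prox}_{\gamma h}$ moves a point $v$ toward its projection onto $\mathcal H$ by the distance $\min\{\gamma G_h,\operatorname{dist}(v,\mathcal H)\}$. It thus still costs one projection.

**Corollary 1.** *Consider an instance in $\mathcal P(\mu,G_f)$ with a multiplier $\nu$, and let $T+1\ge4\|\nu\|^2/G_f^2$. Let $g$ be the indicator of $\mathcal G$, and let $h=G_h\operatorname{dist}(\cdot,\mathcal H)$ with $G_h=G_f\sqrt{T+1}$. Run Algorithm 1 with (4) from $y_0\in\mathcal G$, using an oracle as in Theorem 3. Then $\hat z_T\in\mathcal G$, and*

$$\mathbb E|f(\hat z_T)-f_\star|\le\frac{6CG_f^2}{\mu(T+1)},\qquad \mathbb E[\operatorname{dist}(\hat z_T,\mathcal H)]\le\frac{12CG_f}{\mu(T+1)^{3/2}}.$$

*Proof.* For $z\in\mathcal G$, the definition of $\nu$ gives

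$$f(z)-f_\star\ge-\langle\nu,z-x_\star\rangle\ge-\|\nu\|\operatorname{dist}(z,\mathcal H)\ge-\tfrac12h(z).$$

Hence $f(z)+h(z)-f_\star\ge\max\{|f(z)-f_\star|,\ h(z)/2\}$. In particular, $x_\star$ also solves the penalized problem. Apply Theorem 3 with $\|y_0-x_\star\|\le2G_f/\mu$. ∎

On the instances of Section 3 we can take $\nu=0$, so the corollary applies for every $T$.

## 5 A Lower Bound for Arbitrary Methods

A *first-order query* returns $f(x)$ and a subgradient at $x$. A *projection query* returns both $\operatorname{proj}_{\mathcal G}(x)$ and $\operatorname{proj}_{\mathcal H}(x)$. A method may be randomized, may query arbitrary points in any order, and may output any point.

**Theorem 5.** *For all $\mu,G_f>0$ and integers $N,K\ge0$, there exist a dimension $n$ and a distribution over instances in $\mathcal P(\mu,G_f)$, with deterministic first-order oracles, such that the following holds. Every instance satisfies (CQ), $0\in\mathcal G$ and $0\in\partial f(x_\star)$. For every method with at most $N$ first-order queries and $K$ projection queries, with probability at least $9/10$ its output $\hat x$ satisfies both*

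$$f(\hat x)-f_\star\ge\frac{G_f^2}{162\,\mu(N+1)}$$

*and*

$$\max\{\operatorname{dist}(\hat x,\mathcal G),\operatorname{dist}(\hat x,\mathcal H)\}\ge\frac{G_f}{306\,\mu\,(K+1)\sqrt{N+1}}.$$

*Proof sketch.* A nonsmooth objective can conceal from $N$ queries a component of its minimizer of length $R\asymp G_f/(\mu\sqrt N)$. We place a hard feasibility problem in this component. After $K$ projections, its residual is still of order $R/K$. Appendix D gives the full proof. ∎

Taking $N=T+1$ and $K=2(T+1)$ shows that both rates in Corollary 1 are optimal up to absolute constants. Neither can be improved by giving up the other.

## 6 Conclusions

For strongly convex minimization over two sets, the worst-case error of Algorithm 1 remains of order $1/\sqrt T$ under the best choice of step-sizes and averaging. The conjectured $\mathcal O(1/T)$ rate holds uniformly for Lipschitz $h$, and asymptotically under (CQ) with exact subgradients. For horizons that are long relative to the multiplier, a distance penalty attains the optimal dimension-free rates in both objective error and infeasibility.

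Three questions remain. (i) What is the sharp length of the transient in Theorem 4, in terms of the geometry of the domains? (ii) What is the best logarithmic factor in Theorem 2? (iii) Can one method attain both bounds of Theorem 5 when $N$ and $K$ have different orders?

## Appendix A: Preliminaries

We call $d$ a *feasible direction* at $x\in\mathcal H$ if $x+\eta d\in\mathcal H$ for some $\eta>0$. The optimality condition of the projection gives

$$\langle x-v,d\rangle\ge0\quad\text{for every feasible direction $d$ at }x=\operatorname{proj}_{\mathcal H}(v).\tag{5}$$

**Scaling.** Given an instance in $\mathcal P(1,G_0)$, let $\ell=G_f/(\mu G_0)$. The objective $\mu\ell^2f(x/\ell)$ and the sets $\ell\mathcal G,\ell\mathcal H$ form an instance in $\mathcal P(\mu,G_f)$. Distances are multiplied by $\ell$, objective errors by $\mu\ell^2$, and step-sizes by $1/\mu$. It therefore suffices to prove the lower bounds for $\mu=1$ and one value of $G_f$.

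Write $n_t=y_t-z_t$ and $r_t=x_t-z_t=y_{t+1}-y_t$. The following is a variant of the one-step inequality of Yurtsever et al. (2021).

**Lemma 1.** *With $d_t=y_t-x_\star$, Algorithm 1 satisfies*

$$\langle u_t,z_t-x_\star\rangle+g(z_t)+h(x_t)-g(x_\star)-h(x_\star)\le\frac{\|d_t\|^2-\|d_{t+1}\|^2}{2\gamma_t}-\frac{\|r_t\|^2}{4\gamma_t}+\gamma_t\|u_t\|^2.$$

*Proof.* The two proximal steps give

$$n_t\in\gamma_t\partial g(z_t),\qquad -n_t-r_t-\gamma_tu_t\in\gamma_t\partial h(x_t).\tag{6}$$

Add the two subgradient inequalities at $x_\star$ and use $y_{t+1}=n_t+x_t$:

$$\gamma_t\big(g(z_t)+h(x_t)-g(x_\star)-h(x_\star)\big)\le-\langle r_t,d_{t+1}\rangle-\gamma_t\langle u_t,z_t-x_\star\rangle-\gamma_t\langle u_t,r_t\rangle.$$

To finish, use $-2\langle r_t,d_{t+1}\rangle=\|d_t\|^2-\|d_{t+1}\|^2-\|r_t\|^2$ and $-\gamma_t\langle u_t,r_t\rangle\le\frac14\|r_t\|^2+\gamma_t^2\|u_t\|^2$. ∎

## Appendix B: Counterexamples

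### B.1 Proof of Theorem 1

**The instance.** We take $\mu=1$ and $G_f=4$. Write points as $(p,w,s,q)$, and set

$$\rho=\tfrac18(T+1)^{-1/4},\qquad\theta=24\rho^3.$$

Define

$$\mathcal G=[-1,1]^3\times\{0\},\qquad \mathcal H=\{(p,w,s,s-\theta p):\ |w|\le2\rho p,\ \ p\le\rho,\ \ 0\le s\le1\}.$$

Both polytopes contain the origin. The point $(\rho/2,0,\theta\rho/2,0)$ lies in the relative interior of each, so (CQ) holds.

Let $f_0(x)=\frac12\|x\|^2+\frac12(s-2q)^2$. Its Hessian has eigenvalues $1$ and $6$. We treat the two versions of the theorem together, with

$$u_t=\nabla f_0(z_t)+(0,\xi_t,0,0),\qquad\xi_t\in\{-1,1\}.$$

In the deterministic version, $f=f_0+|w|$ and $\xi_t$ is the sign of the second coordinate of $z_t$. In the stochastic version, $f=f_0$ and the $\xi_t$ are independent uniform signs. The argument below holds for every sequence of signs.

On $\mathcal G$ we have $\nabla f_0=(p,w,2s,-2s)$. Thus all subgradients on $\mathcal G$ and all oracle answers have norm at most $\sqrt{13}<4$. In both versions, $x_\star=0$, $f_\star=0$ and $f(x)\ge\frac12\|x\|^2$. We start from $y_0=(\rho,\rho^2,1,0)\in\mathcal G$.

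**The invariant.** We prove by induction that, for $0\le t\le T+1$,

$$y_t=(\rho,W_t,S_t,Q_t),\qquad |W_t|\le2\rho^2,\qquad 0\le S_t\le1,\tag{7}$$

and that $Q_t\ge\frac12-t\theta\rho$ when $t\ge1$.

Assume this for some $t\le T$, and drop the index on $W,S,\gamma,\xi$. Then $z_t=(\rho,W,S,0)$, and $x_t=(p,w,s,q)$ is the projection onto $\mathcal H$ of

$$v=\big(\rho-\gamma\rho,\ \ W-\gamma(W+\xi),\ \ S-2\gamma S,\ \ -Q_t+2\gamma S\big).$$

The next iterate is $y_{t+1}=(p,w,s,Q_t+q)$. The required bounds on $w$ and $s$ hold because $x_t\in\mathcal H$. It remains to bound $Q_{t+1}$ and to show that $p=\rho$.

**The fourth coordinate.** Suppose first that $t=0$. If $s<1$, then $(0,0,1,1)$ is a feasible direction, and (5) gives $s+q\ge v_3+v_4=1$. Since $q\le s$, we get $s\ge\frac12$, which also holds if $s=1$. Hence $Q_1=s-\theta p\ge\frac12-\theta\rho$.

For $t\ge1$, the claimed bound follows from $q\ge-\theta\rho$. In both cases,

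$$Q_{t+1}\ge\tfrac12-(T+1)\theta\rho=\tfrac12-\tfrac{3}{512}>\tfrac13.$$

**The first coordinate.** Suppose that $p<\rho$. Then $d=(1,-2\rho\xi,0,-\theta)$ is a feasible direction at $x_t$. However,

$$\begin{aligned}
\langle x_t-v,d\rangle&=(p-\rho+\gamma\rho)+2\rho\big(\xi(W-w)-\gamma\xi W-\gamma\big)-\theta(Q_{t+1}-2\gamma S)\\
&\le\gamma\rho+2\rho\big(4\rho^2+2\rho^2\gamma-\gamma\big)-\tfrac13\theta+2\theta\gamma\\
&=\gamma\rho\,(52\rho^2-1).
\end{aligned}$$

This is negative because $\rho\le1/8$, contradicting (5). So $p=\rho$, and the induction is complete.

All of $z_0,\dots,z_T,x_0,\dots,x_T$ therefore have first coordinate $\rho$. So does every affine combination $x$ of them, and

$$f(x)\ge\tfrac12\|x\|^2\ge\tfrac12\rho^2=\frac1{128\sqrt{T+1}}.$$

Scaling multiplies this bound by $G_f^2/(16\mu)$. ∎

### B.2 Proof of Theorem 2

**The instance.** Write points as $(p,w,s,a,b)$. Let

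$$f(x)=\tfrac12\|x\|^2+|p|+3|w|+|s-a-b|,\qquad\mathcal G=[-1,1]^3\times\{0\}^2.$$

For $k\ge1$, put $\rho_k=2^{-k}/(16k^2)$. Let $\mathcal H$ be the set of points

$$\Big(p,\ \ w,\ \ s,\ \ s+\sum_{k\ge1}\frac{2^{-k}}{k}p_k,\ \ s-\sum_{k\ge1}2^{-k}p_k\Big),$$

where the parameters satisfy

$$|w|\le p\le1,\qquad0\le s\le1,\qquad0\le p_k\le\rho_k,\qquad\sum_{k\ge1}p_k\le p.$$

The series converge uniformly. Hence the parameter set is convex and compact in the product topology, and $\mathcal H$ is convex and compact.

The origin lies in both sets and minimizes $f$ on $\mathbb R^5$. On $\mathcal G$, the subgradients have norm at most $\sqrt{26}<6$, and $f(z)\ge\|z\|$. The coordinate $a$ vanishes on $\mathcal G$. On $\mathcal H$ it is nonnegative and nonconstant, so it is positive on $\operatorname{ri}\mathcal H$. Thus (CQ) fails.

The oracle differentiates each absolute value using $\operatorname{sgn}$. We start from $y_0=(1,1,1,0,0)$.

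**One iteration.** Write $y_t=(P_t,W_t,S_t,A_t,B_t)$. Suppose that $|W_t|\le P_t\le1$ and $0\le S_t\le1$, as is true for $t=0$. Drop the index on $P,W,S,\gamma$, and put $\xi=\operatorname{sgn}W$. Then $z_t=(P,W,S,0,0)$, and $x_t=(p,w,s,a,b)$ is the projection onto $\mathcal H$ of

$$v=\big(P-\gamma(P+1),\ \ W-\gamma(W+3\xi),\ \ S-\gamma(S+1),\ \ \gamma-A_t,\ \ \gamma-B_t\big).$$

We have $y_{t+1}=(p,w,s,A_t+a,B_t+b)$, so the assumed bounds hold for all $t$. Fix any parameters $(p_k)$ that represent $x_t$.

At $t=0$, if $s<1$, the direction $(0,0,1,1,1)$ is feasible. Then (5) gives $s+a+b\ge v_3+v_4+v_5=1$. Since $a+b\le2s$, we obtain $s\ge1/3$, which also holds if $s=1$. Because $a\ge s\ge0$ throughout $\mathcal H$,

$$A_t\ge\tfrac13\qquad\text{for all }t\ge1.\tag{8}$$

Define $M_k(t)=B_t-A_t/k$. Then

$$m_k:=\big\langle x_t-v,\ (0,0,0,-1/k,1)\big\rangle=M_k(t+1)-(1-1/k)\gamma.$$

If $p_k>0$, decreasing $p_k$ is feasible, and (5) gives $m_k\ge0$. Therefore

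$$p_k>0\quad\Longrightarrow\quad M_k(t+1)\ge0.\tag{9}$$

If $p<\rho_k$, then also $p_k<\rho_k$, so we can increase $p$ and $p_k$ together. The direction $(1,-\xi,0,2^{-k}/k,-2^{-k})$ is then feasible, and (5) gives

$$\begin{aligned}
0&\le\big(p-P+\gamma(P+1)\big)+\big(-\xi w+|W|-\gamma|W|-3\gamma\big)-2^{-k}m_k\\
&\le(p-P+2\gamma)+(p+P-3\gamma)-2^{-k}M_k(t+1)+\gamma\\
&=2p-2^{-k}M_k(t+1).
\end{aligned}$$

Consequently, whatever the step-size,

$$P_{t+1}\ge\min\{\rho_k,\ 2^{-k-1}M_k(t+1)\}.\tag{10}$$

**A lower bound on $M_k$.** Fix $k\ge2$ and let $j=k-1$. In each iteration,

$$M_j(t+1)-M_j(t)=\Big(1-\frac1j\Big)s-\sum_{i\ge1}\Big(1+\frac1{ij}\Big)2^{-i}p_i\ \ge\ -2\sum_{i\ge1}2^{-i}p_i.$$

Suppose that $M_j(t+1)<0$. Since $A_{t+1}\ge0$, we have $M_i(t+1)<0$ for every $i\le j$, and (9) forces $p_1=\dots=p_j=0$. The decrease of $M_j$ in this iteration is then at most

$$2\sum_{i\ge k}2^{-i}\rho_i\le\frac{4^{-k}}{6k^2}.$$

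Since $M_j(0)=0$, induction gives $M_j(t)\ge-t\,4^{-k}/(6k^2)$ for all $t$. Together with (8), this yields

$$M_k(t)=M_j(t)+\frac{A_t}{k(k-1)}\ge\frac1{6k^2}\qquad\text{for }1\le t\le4^k.$$

By (10) and $P_0=1$, we conclude that $P_t\ge\rho_k$ for $0\le t\le4^k$.

Given $T\ge5$, choose $k=\lceil\log_4T\rceil$. Then $2\le k\le\log_2T$ and $2^k\le2\sqrt T$. Every convex combination $x$ of $z_0,\dots,z_T$ has first coordinate at least $\rho_k$, so

$$f(x)-f_\star\ge\rho_k\ge\frac1{32\sqrt T(\log_2T)^2}.\qquad∎$$

## Appendix C: Convergence Guarantees

We use (4) throughout. Put $\sigma_T=\sum_{t=0}^T\alpha_t\ge(T+1)^3/3$, and

$$\varepsilon_t=\gamma_t\|u_t\|^2+\frac\mu2\|n_t+r_t\|^2-\frac{\|r_t\|^2}{4\gamma_t}.$$

**Lemma 2.** *Consider Problem (1) with an oracle as in Theorem 3. For every $\lambda\ge0$,*

$$\sigma_T\,\mathbb E\big[f(\hat z_T)+g(\hat z_T)+h(\hat x_T)-\phi_\star+\lambda\|\hat x_T-\hat z_T\|\big]\le\sum_{t=0}^T\alpha_t\mathbb E[\varepsilon_t]+\mu\|d_0\|^2+\frac{60(T+1)\lambda^2}{\mu}.$$

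*Proof.* The iterates are square integrable, because proximal maps are nonexpansive. Unbiasedness and strong convexity give

$$\mathbb E\langle u_t,z_t-x_\star\rangle\ge\mathbb E\big[f(z_t)-f_\star+\tfrac\mu2\|z_t-x_\star\|^2\big].$$

Since $y_{t+1}-z_t=n_t+r_t$, we also have $\|z_t-x_\star\|^2\ge\frac12\|d_{t+1}\|^2-\|n_t+r_t\|^2$.

Let $\beta_t=\alpha_t/(2\gamma_t)=\mu(t+1)(t+2)(t+3)/24$. Then $\beta_0=\mu/4$ and $\beta_{t+1}-\beta_t=\mu\alpha_t/8$. Insert the two bounds above into Lemma 1, multiply by $\alpha_t$, and sum. With $\Phi_t=f(z_t)+g(z_t)+h(x_t)$, we get

$$\mathbb E\Big[\sum_{t=0}^T\alpha_t(\Phi_t-\phi_\star)+\beta_{T+1}\|d_{T+1}\|^2+\frac\mu8\sum_{t=0}^T\alpha_t\|d_{t+1}\|^2\Big]\le\frac\mu4\|d_0\|^2+\sum_{t=0}^T\alpha_t\mathbb E[\varepsilon_t].\tag{11}$$

Summation by parts gives

$$\sigma_T(\hat x_T-\hat z_T)=\alpha_{T+1}d_{T+1}-6d_0-\sum_{t=0}^T2(t+3)d_{t+1}.$$

We bound these terms by Young's inequality:

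$$\begin{aligned}
\lambda\alpha_{T+1}\|d_{T+1}\|&\le\beta_{T+1}\|d_{T+1}\|^2+36(T+1)\lambda^2/\mu,\\
6\lambda\|d_0\|&\le\tfrac34\mu\|d_0\|^2+12\lambda^2/\mu,\\
2(t+3)\lambda\|d_{t+1}\|&\le\tfrac18\mu\alpha_t\|d_{t+1}\|^2+12\lambda^2/\mu.
\end{aligned}$$

Combine them with (11), and apply Jensen's inequality to $f$, $g$ and $h$. ∎

### C.1 Proof of Theorem 3

By (6) and the Lipschitz continuity of $h$, we have $\|n_t+r_t\|\le\gamma_t(\|u_t\|+G_h)$. Hence

$$\mathbb E[\varepsilon_t]\le\gamma_tG_f^2+\mu\gamma_t^2(G_f^2+G_h^2).$$

Since $\alpha_t\le6(t+1)^2$, we have $\alpha_t\gamma_t\le72(t+1)/\mu$ and $\mu\alpha_t\gamma_t^2\le864/\mu$. Therefore

$$\sum_{t=0}^T\alpha_t\mathbb E[\varepsilon_t]\le\frac{936(T+1)^2G_f^2+864(T+1)G_h^2}{\mu}.$$

Apply Lemma 2 with $\lambda=G_h$, and use $h(\hat z_T)\le h(\hat x_T)+G_h\|\hat x_T-\hat z_T\|$. This proves the theorem with $C=3000$. ∎

### C.2 Proof of Theorem 4

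In this proof, $c$ denotes constants that may depend on the instance and on $y_0$, but not on $t$.

**Reduction to a subspace.** Let $L$ be the linear span of $\operatorname{dom}g-\operatorname{dom}h$. Both domains lie in $x_\star+L$. Adding a vector of $L^\perp$ to $y_0$, with the same $u_t$, adds that vector to every $y_t$ and leaves $z_t$ and $x_t$ unchanged. We may therefore assume $y_0\in x_\star+L$. Then $n_t\in L$ for all $t$.

**Growth of $n_t$.** Strong convexity gives $\mu\|z_t-z_0\|\le\|u_t-u_0\|\le2G_f$, so $(z_t)$ is bounded. Since $g$ and $h$ have affine minorants, $-g(z_t)-h(x_t)\le c(1+\|r_t\|)$. By Lemma 1,

$$\frac{\|d_{t+1}\|^2-\|d_t\|^2}{2\gamma_t}\le c(1+\|r_t\|)-\frac{\|r_t\|^2}{4\gamma_t}+\gamma_tG_f^2.$$

The right side is bounded above uniformly in $t$. Thus $\|d_t\|^2=\mathcal O(\log t)$, and $\gamma_t\|n_t\|^2\to0$.

**An error bound.** Condition (CQ) implies $0\in\operatorname{ri}(\operatorname{dom}g-\operatorname{dom}h)$. Hence finitely many points of this difference set have a convex hull that contains $\{d\in L:\|d\|\le R\}$ for some $R>0$. By taking convex combinations, every such $d$ can be written as $z-x$ with $\|x\|\le c$ and $g(z)+h(x)\le c$.

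Suppose that $\|r_t\|\le R/2$ and $n_t\ne0$. Choose $z$ and $x$ as above for $d=Rn_t/\|n_t\|$. The subgradient inequalities from (6), evaluated at $z$ and $x$, add up to

$$R\|n_t\|+\langle n_t,r_t\rangle\le\gamma_t\big(g(z)+h(x)-g(z_t)-h(x_t)\big)+\langle r_t+\gamma_tu_t,\ x-x_t\rangle.$$

The left side is at least $R\|n_t\|/2$. Since $x_t=z_t+r_t$ is bounded in this case, the right side is at most $c(\|r_t\|+\gamma_t)$. We conclude that

$$\|r_t\|\le R/2\quad\Longrightarrow\quad\|n_t\|^2\le c(\|r_t\|^2+\gamma_t^2).\tag{12}$$

**The rate.** By the definition of $\varepsilon_t$,

$$\varepsilon_t\le\gamma_tG_f^2+\mu\|n_t\|^2-\Big(\frac1{4\gamma_t}-\mu\Big)\|r_t\|^2.$$

Let $t$ be large. If $\|r_t\|>R/2$, the last two terms have a nonpositive sum, because $\gamma_t\|n_t\|^2\to0$. Otherwise, (12) bounds their sum by $c\gamma_t^2$. So $\varepsilon_t\le\gamma_tG_f^2+c\gamma_t^2$ for all large $t$, and

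$$\sum_{t=0}^T\alpha_t\varepsilon_t\le\frac{6G_f^2T^2}{\mu}+\mathcal O(T).$$

Lemma 2 and $\sigma_T\ge T^3/3$ complete the proof. ∎

## Appendix D: Proof of Theorem 5

**The distribution.** We take $\mu=1$ and $G_f=3$. Put $m=N+1$, $k=K+1$, and

$$R=\frac1{9\sqrt m},\qquad b=\frac R{\sqrt{2m}},\qquad a=\frac R{\sqrt{2k}},\qquad\eta=\frac{R^2}{2m},\qquad\tau=\min\Big\{\frac\eta3,\frac a{8k}\Big\}.$$

Divide the coordinates into $m+k$ blocks of size $d$, with $d$ chosen below. Let $e_1,\dots,e_m,v_1,\dots,v_k$ be independent random vectors. Each is supported on its own block, where it has independent uniform entries $\pm1/\sqrt d$. These vectors are orthonormal. Set

$$x_\star=b\sum_{i=1}^me_i+a\sum_{j=1}^kv_j,\qquad\text{so that }\|x_\star\|=R.$$

The objective is $f(x)=\frac12\|x\|^2+\max_{0\le i\le m+1}\psi_i(x)$, where

$$\psi_0(x)=2\|x\|-4R,\qquad\psi_i(x)=-\langle e_i,x\rangle-i\eta\quad(1\le i\le m),\qquad\psi_{m+1}(x)=-\langle x_\star,x\rangle-5R^2.$$

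The oracle returns $f(x)$ and $x+\nabla\psi_i(x)$ for the smallest maximizing index $i$. This is well defined, since $\psi_0(0)<\psi_1(0)$.

At $x_\star$, the last piece equals $-6R^2$. It is the only maximal piece there, because $6R^2<\min\{2R,b\}$. Hence $\nabla f(x_\star)=0$ and $f(x_\star)=-\frac{11}2R^2$.

Define the halfspaces

$$C_1=\{x:\langle v_1,x\rangle\ge a/2\},\qquad C_j=\{x:\langle v_{j-1}-v_j,x\rangle\le2\tau\}\quad(2\le j\le k).$$

Let $\mathcal G$ be the intersection of the ball $\{\|x\|\le2R\}$ with the $C_j$ of even index. Let $\mathcal H$ be the intersection of the same ball with those of odd index. Then $0\in\mathcal G$, and $x_\star$ is interior to both sets. Subgradients on $\mathcal G$ have norm at most $2R+2\le3$. So every instance has the stated properties, and $x_\star$ is its solution.

**A truncated run.** Condition on the randomness of the method, and assume without loss of generality that it always uses both budgets in full. Consider the run with the following modified answers:

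- The $i$-th first-order query is answered using only $\psi_0,\dots,\psi_i$.
- The $j$-th projection query is answered using only the ball and those of $C_1,\dots,C_j$ that belong to each set.

In this run, first-order answers use none of the $v_j$ beyond what the query itself depends on, and likewise for projection answers and the $e_i$. In each of the following pairs, the point is therefore independent of the unit vector:

1. The $i$-th first-order query, paired with $e_l$ for $l\ge i$.
2. The output, paired with $e_m$ or with $v_k$.
3. A projection returned by the $j$-th projection query, paired with $v_{l-1}$ or $v_l$, where $C_l$ is an omitted constraint of the corresponding set.

For the third type, note that $l>j$. The query depends on $v_1,\dots,v_{j-1}$ only, among the $v$'s. The retained constraints of that set have index at most $l-2$.

Let $E$ be the event that $|\langle e,x\rangle|\le\tau$ for every listed pair $(x,e)$ with $\|x\|\le4R$. By Hoeffding's inequality, each pair violates this with probability at most $2\exp(-d\tau^2/(32R^2))$. The number of pairs does not depend on $d$. We choose $d$ so large that $\mathbb P(E)\ge9/10$.

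**On $E$, the truncated answers are correct.** Let $x$ be the $i$-th first-order query. If $\|x\|>4R$, then $\psi_0(x)>\|x\|$, while every other piece is smaller than $\|x\|$. If $\|x\|\le4R$, then

$$\psi_i(x)\ge-\tau-i\eta>\tau-l\eta\ge\psi_l(x)\qquad\text{for }i<l\le m,$$

and

$$\psi_i(x)\ge-\tau-R^2/2>-R^2\ge\psi_{m+1}(x).$$

In both cases, the omitted pieces are strictly inactive.

A returned projection has norm at most $2R$, so on $E$ it satisfies every omitted constraint of its set. It lies in the true set and is the nearest point of a larger set. Hence it is the true projection. By induction over the queries, the true and truncated runs coincide on $E$.

**Objective error.** If $\|\hat x\|>4R$, then $\psi_0(\hat x)>0$. Otherwise, on $E$, we have $\psi_m(\hat x)\ge-\tau-R^2/2>-R^2$. In both cases,

$$f(\hat x)-f_\star\ge\tfrac92R^2=\frac1{18m}.$$

**Infeasibility.** Let $\delta=\max\{\operatorname{dist}(\hat x,\mathcal G),\operatorname{dist}(\hat x,\mathcal H)\}$. We show that $\delta\ge a/(8\sqrt k)$ on $E$. This is immediate if $\delta\ge R$. Otherwise $\|\hat x\|\le3R$, and so $\langle v_k,\hat x\rangle\le\tau$.

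With $v_0=0$, put

$$A=\sum_{j\text{ odd}}(v_{j-1}-v_j),\qquad B=\sum_{j\text{ even}}(v_{j-1}-v_j),$$

where $1\le j\le k$. Then $A+B=-v_k$ and $\|A\|,\|B\|\le\sqrt k$. Sum the odd constraints at $\operatorname{proj}_{\mathcal H}(\hat x)$ and the even constraints at $\operatorname{proj}_{\mathcal G}(\hat x)$. Both points are within $\delta$ of $\hat x$, so

$$-\tau\le\langle A+B,\hat x\rangle\le-\frac a2+2\tau(k-1)+2\sqrt k\,\delta.$$

Since $2k\tau\le a/4$, we obtain

$$\delta\ge\frac a{8\sqrt k}=\frac1{72\sqrt2\,k\sqrt m}.$$

Scaling multiplies distances by $G_f/(3\mu)$ and objective errors by $G_f^2/(9\mu)$. As $216\sqrt2<306$, both claims follow. ∎
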